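# The convergent window lengths of a piecewise-constant congestion taxing policy can form an undecidable set

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study repeated routing games in which drivers follow the multiplicative update rule from uniform weights and a planner holds marginal-cost taxes fixed over windows of $D$ days. For a fixed $D$, small step sizes are known to bring the flow to or near a social optimum. We ask which values of $D$ work for a given step size. For every recursively enumerable set $A$ and every $\Lambda>1$, we construct a multi-commodity network, with latencies that are constant up to a threshold and cubic beyond it, that has the following property. For every constant normalized step size in $(0,1]$ and all large $i$, the policy with $D=2^{i^2+i}$ converges to a social optimum if $i\in A$, and its long-run average cost is at least $\Lambda$ times the optimum otherwise. Hence, the good window lengths need not lie below a threshold. On one fixed network they are undecidable, and the settling time has no computable bound. A similar dichotomy holds for vanishing step sizes and geometrically growing windows. The networks are very large, and polynomial latencies are not covered.

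*Keywords:* Routing games; Congestion pricing; Day-to-day dynamics; Multiplicative weights; Undecidability

## 1. Introduction

### 1.1. Motivation

Marginal-cost pricing charges each driver for the delay that she causes to others (Pigou, 1932; Beckmann et al., 1956). Taken literally, it requires a price that moves with the traffic, whereas drivers want prices that they know before they leave home. Farokhi and Johansson (2015) proposed a compromise: compute the marginal-cost taxes from one day's flows and keep them for the next $D$ days. For any fixed $D$, their Theorem 4 gives convergence to the socially optimal flows when the drivers' step size is $\alpha/(n+\beta)$ on day $n$. Their Theorem 5 gives convergence to an $\mathcal O(\epsilon)$ neighborhood when the step size is a constant $\epsilon$.

In these results, the window is chosen first and the step size is then small. A planner faces the opposite order. The step size describes the drivers, and the window is the planner's decision. It is therefore natural to look for a sharper theorem that, given the network and the step size, identifies the window lengths for which the policy succeeds. One might expect these to be the lengths below a stability threshold. We show that, under the assumptions of that paper, no such threshold need exist and no algorithm can identify the successful lengths.

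### 1.2. Previous studies

Most related work gives sufficient conditions for convergence. Krichene et al. (2014) proved convergence of multiplicative updates with suitable vanishing step sizes in untaxed routing games. Fischer and Vöcking (2009) showed that stale latency information can cause oscillations and that sufficiently cautious rerouting prevents them. Ye et al. (2015) designed toll updates and inter-trial periods that reach the system optimum under day-to-day dynamics. Maheshwari et al. (2024) obtained convergence by averaging externalities on a slower time scale than that of the users.

Multiplicative updates can cycle or be chaotic in congestion games when the step size is large relative to the costs (Palaiopanos et al., 2017; Chotibut et al., 2020). In contrast, our networks are fixed before the step size, which may be arbitrarily small or may vanish.

The closest undecidability result is due to Andrade et al. (2023). They proved that continuous-time replicator dynamics in general matrix games is Turing complete, and that its discretization simulates computations of bounded length. Hirota (2026) studied noncomputable basin probabilities for replicator dynamics. Our setting is more constrained in a different direction: within each window, the drivers play a game with a convex potential. Moreover, the input of the computation is the window length, and the initial weights are always uniform.

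We borrow several ideas. Simulating counter machines (Minsky, 1967) by piecewise-constant dynamics goes back at least to Asarin et al. (1995). Calabrese and Doty (2024) used a three-phase cycle to make such a simulation independent of reaction rates. Our three-phase scheme must also tolerate errors in every comparison. Lemma 1 is an application of voltage graphs (Gross and Tucker, 1987).

### 1.3. Contributions

We consider the multiplicative update rule on multi-commodity networks with the latencies in (1) below. We divide the long windows into a sequence of wide bands, separated by gaps that are comparatively short on a logarithmic scale. Theorem 1 shows that, apart from finitely many bands, the bands on which the policy converges can be any prescribed recursively enumerable set. Success means exact convergence to a social optimum, while failure means recurrent costs above any prescribed multiple of the optimum.

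Theorem 2 draws the consequences for constant step sizes, and Theorem 3 does so for vanishing ones. They limit how far Theorems 5 and 4, respectively, of Farokhi and Johansson (2015) can be extended.

### 1.4. Organization

Section 2 introduces the routing game. Section 3 contains the dynamics and the main results. Section 4 gives examples, and Section 5 concludes. The two main lemmas are proved in the appendices.

## 2. Routing game

A network is a directed graph, possibly with parallel edges, together with finitely many commodities. Commodity $k$ sends a demand $F_k>0$ over the set $\mathcal P_k$ of all paths from its source to its destination. Path flows $f=(f_p)$ induce edge flows $\phi_e=\sum_{p\ni e}f_p$. Throughout the paper, the latencies have the form

$$\tilde\ell_e(\phi)=b_e+a_e(\phi-c_e)_+^3, \tag{1}$$

where $a_e,b_e,c_e$ are nonnegative rationals and $x_+=\max(x,0)$. These functions are twice continuously differentiable, convex, and non-decreasing, as required in Farokhi and Johansson (2015). The social cost is $C(f)=\sum_e\phi_e\tilde\ell_e(\phi_e)$, and $C^*$ denotes its minimum over the feasible flows.

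It is convenient to build a more flexible object first. In a *congestion game*, each commodity has a finite list of routes, and each route is a nonempty multiset of links. Both the load of a link and the cost of a route are counted with multiplicity.

**Lemma 1.** *For every congestion game, there are an integer $L$ and an acyclic network with $L$ copies of each link and each commodity, and otherwise only zero-latency edges, such that:*

1. *the paths of each commodity copy are exactly copies of the routes of that commodity;*
2. *if all copies of every commodity use the same route flows, then the link loads and route costs are those of the game;*
3. *the optimal social cost is $L$ times that of the game.*

**Proof.** First, we remove multiplicities. Let $c$ be the largest one, and index $c$ copies of everything by $\mathbb Z_c$. If route $p$ contains link $e$ exactly $m$ times, let copy $i$ of $p$ use copies $i,\dots,i+m-1$ of $e$. This preserves loads and costs for symmetric flows.

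Now, order the links, and let $\Gamma$ be the vector space over $\mathbb Z_2$ with a basis vector $1_{p,e}$ for each pair $e\in p$. For each $h\in\Gamma$, create an edge $(e,h)$ with its own endpoints for every link $e$, and a source and a destination for every commodity. For each route $p$, join the source of copy $h$ of its commodity, the edges $(e,h+1_{p,e})$ for $e\in p$ in increasing order, and the corresponding destination. Use new zero-latency edges labelled $(p,h)$ for these joins. Each copy of $e$ then lies on exactly one copy of each route containing $e$, which gives item 2.

A path from a source to its destination visits links in increasing order. If its label changes from route $p$ to route $p'$ at link $e$, then $h$ changes by $1_{p,e}+1_{p',e}$. Changes at different links cannot cancel, while the first and last labels have the same $h$. Hence, the label never changes, which gives item 1.

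Finally, average any network flow over the copies. Since $\phi\tilde\ell_e(\phi)$ is convex, this does not increase the social cost, which gives item 3. □

## 3. Repeated routing game

Let $\rho_1$ and $\rho_2$ bound the path latencies and the path taxes over all feasible flows. The *normalized step size* on day $n$ is $\eta[n]=\epsilon[n]/(\rho_1+\rho_2)$. The taxing windows end on days $n_1<n_2<\cdots$. For $n_m=mD$, the following is Algorithm 1 of Farokhi and Johansson (2015).

**Algorithm 1.** Multiplicative update rule with piecewise-constant taxes.

1. Set $w_p[1]=1$ for all paths, and set the taxes $\tilde\tau_e[n]$ to zero in the first window.
2. On day $n$, route $f_p[n]=F_kw_p[n]/\sum_{p'\in\mathcal P_k}w_{p'}[n]$ for each $p\in\mathcal P_k$.
3. Set $w_p[n+1]=w_p[n]\exp\big(-\eta[n]\sum_{e\in p}(\tilde\ell_e(\phi_e[n])+\tilde\tau_e[n])\big)$.
4. If $n=n_m$, set the tax on each edge $e$ to $\phi_e[n]\tilde\ell_e'(\phi_e[n])$ for all of window $m+1$.

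The algorithm applies equally to congestion games. By induction on $n$, all the copies in Lemma 1 carry the same flows as the game.

**Definition 1.** The step sizes and windows have *span* $T$ if $0<\eta[n]\le1$ for all $n$ and $\big|\sum_{n\le n_m}\eta[n]-mT\big|\le1$ for all $m$.

A constant step size $\eta\le1$ and windows of $D$ days have span $\eta D$. We classify spans by the disjoint bands

$$I_i=\big[\,i\,2^{i^2},\;2^{(i+1)^2}/i\,\big],\qquad i=1,2,\dots$$

The weights in Algorithm 1 record cumulative costs, so the cumulative cost of a link can serve as a register. Drivers compare linear combinations of these registers. However, the comparisons are blurred, and the registers do not grow at exact rates. The next definition allows for both effects.

**Definition 2.** A *rule system* has finitely many real variables. One of them is the *timer* $\Theta$. Each other variable has a finite, possibly empty, list of *guards*, which are affine functions of the variables with integer coefficients. Such a variable is *enabled* if all its guards are at least $4$, and *blocked* if one of them is at most $-4$.

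A *run with delay $V$* is a sequence of values $R[0]=0,R[1],\dots$ of the variables such that:

- at each step, every variable increases by an amount in $[0,2]$;
- the increase is at least $1/2$ for an enabled variable and is zero for a blocked one;
- $\Theta[r]=0$ for $r\le e^{V/10}$, and $\Theta$ increases by at least $1/2$ in all but at most $e^V$ steps.

Any finite sequence that obeys these requirements can be extended to a run. The first of our two main lemmas shows that a rule system can read an input from its delay and compute with it. Recall that a set is *recursively enumerable* if it is the set of inputs on which some program halts.

**Lemma 2.** *For every recursively enumerable set $A$ of positive integers, there are a rule system, a variable $R_*$, and an integer $Q$ with the following property. For every $\omega\in(0,1]$, all sufficiently large $i$, every $T\in I_i$, and every run with delay $\omega T$:*

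*(a) if $i\notin A$, then $R_*$ is enabled at every step;*

*(b) if $i\in A$, then there is $r_*$ such that $R_*$ is enabled at all steps $r<r_*$ and blocked at all steps $r\ge r_*+Q$.*

**Proof.** See Appendix A. □

The second lemma implements a rule system in traffic. The stale taxes make twelve copies of Pigou's network oscillate, and these act as clocks. A slowly emptying link measures the span. While $R_*$ grows, it keeps the clocks away from their socially optimal routes.

**Lemma 3.** *For every rule system with a non-timer variable $R_*$, every integer $Q\ge0$, and every $\Lambda>1$, there are a congestion game with latencies (1) and $C^*>0$, a number $\omega\in(0,1]$, and a number $T_0$ such that the following holds for Algorithm 1 with any span $T\ge T_0$.*

*(a) Suppose that every run with delay $\omega T$ behaves as in Lemma 2(a). Then, in each of the windows $20,32,44,\dots$, the days with $C(f[n])\ge\Lambda C^*$ account for at least a third of the window's sum of step sizes.*

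*(b) Suppose that every such run behaves as in Lemma 2(b). Then $f[n]$ converges to a socially optimal flow.*

**Proof.** See Appendix B. □

We can now state the main result.

**Theorem 1.** *For every recursively enumerable set $A$ of positive integers and every $\Lambda>1$, there are an acyclic multi-commodity network with latencies (1) and $C^*>0$, and an integer $i_0$, with the following property. Let $i\ge i_0$, and run Algorithm 1 with any span $T\in I_i$.*

- *If $i\in A$, then $f[n]$ converges to a socially optimal flow.*
- *If $i\notin A$, then $C(f[n])\ge\Lambda C^*$ on days that account for at least a third of the sum of step sizes in every twelfth window from the twentieth onward.*

**Proof.** Apply Lemma 3 to the system of Lemma 2. Choose $i_0$ large enough for Lemma 2, with the $\omega$ given by Lemma 3, and so that $\min I_{i_0}\ge T_0$. Lemma 1 turns the game into a network and multiplies both $C(f[n])$ and $C^*$ by $L$. □

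The network does not depend on the step sizes. We first consider constant ones.

**Theorem 2.** *For every $\Lambda\ge3$, there is one network with latencies (1) and $C^*>0$ such that, for every rational constant step size $\eta\in(0,1]$, Algorithm 1 with windows of $D$ days has the following properties.*

1. *No algorithm decides from $D$ whether $f[n]$ converges to a socially optimal flow. This remains true under the promise that it either does so or satisfies*
$$\liminf_{n\to\infty}\frac1n\sum_{n'=1}^nC(f[n'])\ge\Lambda C^*. \tag{2}$$
2. *There is no computable function $n_0$ such that, for every $D$ with convergence to a social optimum, $C(f[n])\le2C^*$ for all $n\ge n_0(D)$.*

**Proof.** Apply Theorem 1 with $36\Lambda$ in place of $\Lambda$ and with an undecidable, recursively enumerable set $A$. Let $D_i=2^{i^2+i}$. For all large $i$, we have $\eta D_i\in I_i$. The flow then converges to an optimum if $i\in A$. Otherwise, the cost is at least $36\Lambda C^*$ on an asymptotic fraction of at least $1/36$ of the days, which gives (2). An algorithm as in item 1 would thus decide $A$ up to finitely many exceptions, which is impossible.

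Suppose that $n_0$ exists. The flows on any given day can be computed to any precision. Compute the costs in a window numbered $20+12r$ that begins after day $n_0(D_i)$. For large $i$, they are all at most $2C^*$ if $i\in A$, and one of them is at least $3C^*$ otherwise. This again decides $A$. □

In particular, the $\mathcal O(\epsilon)$ bound of Farokhi and Johansson (2015) cannot hold uniformly in $D$. For vanishing step sizes, their theorem covers every fixed $D$. The next result shows what happens when the windows grow geometrically.

**Theorem 3.** *Consider the network of Theorem 2, and let $\epsilon[n]=\alpha/(n+\beta)$ with $\alpha,\beta>0$ and $\eta[1]\le1$. For a positive integer $T$, let $n_m$ be the first day on which $\sum_{n\le n_m}\eta[n]\ge mT$, so that $n_{m+1}/n_m\to e^{T(\rho_1+\rho_2)/\alpha}$. Then the set of $T$ for which $f[n]$ converges to a socially optimal flow is undecidable.*

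**Proof.** This schedule has span $T$. Apply Theorem 1 with $T=2^{i^2+i}\in I_i$. □

## 4. Illustrative examples

The networks above are far too large to simulate, so we give two examples that can be followed by hand.

### 4.1. A clock from Pigou's example

Let a unit demand choose between a road of constant latency $2$ and a road of latency $((47\phi-41)/6)_+^3$. At full load, the second road has latency $1$ and marginal-cost tax $23.5$. When the span is large, nearly all drivers use the road with the smaller cumulative cost.

Measure time in windows, and let $y$ be the cumulative cost of the second road minus that of the first. Suppose that an untaxed window starts with $y=v\in[1/2,3/2]$. Then $y$ falls at rate $2$ until it reaches zero and at rate $1$ afterwards. The window ends with $y\approx v/2-1<0$, so the second road is full and is taxed in the next window. That window raises $y$ by about $21.5$, and ten more windows lower it by $20$.

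After twelve windows, therefore, $y\approx(v+1)/2$. This map sends $[1/2,3/2]$ well inside itself, so the period of twelve windows survives small disturbances.

### 4.2. Alternating success and failure

Let $A$ be the set of even numbers, and apply Theorem 1 with $36\Lambda$. For any constant $\eta\in(0,1]$, as $D$ grows, the policy passes infinitely often from exact convergence to (2) and back. Thus, shortening a successful window can make the policy fail, and lengthening a failing window can make it succeed.

## 5. Conclusions

We showed that the window lengths for which piecewise-constant marginal-cost taxes succeed can encode any recursively enumerable set, however small the drivers' step size is. Sufficient conditions for convergence remain useful. However, for smooth convex latencies, they cannot be sharpened into a criterion that is necessary, sufficient, and computable.

The construction uses many commodities and latencies that are exactly flat below a threshold. It also uses the exact dependence of the multiplicative weights on cumulative costs. We do not know whether the result holds for polynomial latencies, for a single commodity, or for the discretized replicator dynamics.

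## Appendix A. Proof of Lemma 2

### A.1. The program

Every recursively enumerable set is the halting set of a counter machine (Minsky, 1967). We use a machine with states $0,\dots,\nu-1$, where $\nu\ge2$, and counters $x_1,\dots,x_d$. It starts in state $0$ with zero counters. A step reads the state and which counters are zero. It then changes the state and changes each counter by at most one. In a designated *polling* state, which is not the initial one, the step also reads an answer, yes or no.

The machine sets a counter to one and doubles it repeatedly. It polls after the first, fourth, ninth, … doubling. If poll $i+1$ is the first to be answered yes, it stops polling and runs a program that halts exactly when $i\in A$. The $h$-th doubling takes $\mathcal O(2^h)$ steps, including the work of keeping track of the squares. Hence, poll $h$ occurs at a step $j_h$ with

$$2^{h^2}\le j_h\le K_12^{h^2}. \tag{A.1}$$

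Here and below, $K_1$ and $K_2$ depend only on the machine.

Fix $i$. By *configuration $j$* we mean the configuration after $j$ steps when the first $i$ answers are no and the next is yes. This computation halts exactly when $i\in A$.

### A.2. Codes and tests

Put $\mu=4^\nu$, and let $U\ge100$ be an integer chosen below. If configuration $j$ has state $s$, its *code* is

$$\hat X_j=U\mu^j(1,4^s,4^{x_1},\dots,4^{x_d}).$$

A *case* $\sigma$ consists of a non-halting state $s$, a zero pattern for the counters and, for the polling state, an answer. It determines the next state $s'$ and the counter changes $\Delta_l$. Define

$$M_\sigma=\mu\,\mathrm{diag}(1,4^{s'-s},4^{\Delta_1},\dots,4^{\Delta_d}).$$

The diagonal entries are integers in $[4,\mu^2]$. Writing $M_j$ for the matrix of the case of configuration $j$, we have $\hat X_{j+1}=M_j\hat X_j$.

The *test of $\sigma$* on a vector $X=(u,v_0,\dots,v_d)$ consists of the following guards:

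- $2v_0-4^su$ and $2\cdot4^su-v_0$;
- for $1\le l\le d$, the guard $2u-v_l$ if $\sigma$ specifies $x_l=0$, and $v_l-2u$ otherwise;
- for the polling state, $5-\Theta$ if the answer is no, and $\Theta-5$ if it is yes.

Suppose that every coordinate of $X$ is within 10% of that of $\hat X_j$. If configuration $j$ polls, suppose also that $\Theta=0$ when the answer is no and that $\Theta\ge9$ when it is yes. Then all guards in the test of the correct case are at least $4$, and every other test has a guard that is at most $-4$. We say that $X$ is *read correctly*. For a halting configuration, every test has a guard that is at most $-4$.

### A.3. The variables

We use three vectors, called *banks*, indexed modulo $3$. Banks $0,1,2$ have initial values $\hat X_0,\hat X_1,0$. Each coordinate of a bank equals its initial value plus the sum of the variables assigned to it.

Consider a bank $X$ with predecessor $X^-$ and successor $X^+$. For each coordinate $l$ and each case $\sigma$, assign to $X_l$ several variables. All of them are guarded by the test of $\sigma$ on $X^-$ and by $(M_\sigma X^--X)_l$. In addition:

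- one variable, of *type I*, has the guard $u(X)-u(X^+)$;
- for each case $\sigma'$, one variable, of *type II*, is guarded by the test of $\sigma'$ on $X^+$ and by all coordinates of $X^--M_{\sigma'}X^++8$.

A type II variable starts an update when the previous one is almost complete. A type I variable continues an update that has begun.

Finally, add the timer, a variable $R_0$ with no guards, and a variable $R_*$ with the single guard $4W-R_0$. Here $W$ is the sum of all coordinates of the three banks. The number $q$ of variables does not depend on $U$. Set $E=2q+4\ge12$ and $U=100E$.

### A.4. Correctness

Divide a run with delay $V=\omega T$ into stages $j=1,2,\dots$, with stage 1 beginning at step $0$. In stage $j$, write $X^-,X,X^+$ for banks $j-1,j,j+1$. Stage $j+1$ begins at the first step at which $X^+>M_jX-12$ in every coordinate. If configuration $j$ halts, stage $j$ lasts forever.

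Put $\theta_j=0.01\sum_{h=1}^j\mu^{-h}<0.1$. We prove the following by induction on the step $r$.

1. Throughout stage $j$, the bank $X^-$ is constant and within relative error $\theta_{j-1}$ of $\hat X_{j-1}$, and $M_{j-1}X^--12\le X\le M_{j-1}X^-+E$.
2. At the start of the stage, $X^+\le X^-$. If configuration $j$ halts, then $X^+$ is constant. Otherwise, $X^+\le M_jX+E$ and $W$ gains at least $1/2$ at each step of the stage.

The initial values satisfy these conditions. Suppose that they hold up to step $r$ of stage $j$. Item 1 implies that $X$ is within relative error $\theta_j$ of $\hat X_j$.

*The polls.* Since $u(X)\ge0.9U\mu^j$ and a coordinate gains at most $2q$ per step, we have $r\ge e^j$ when $j\ge2$. Before the halting stage, we also have $r\le2W$. The bounds on the banks then give $r\le e^{K_2j}$.

Poll $h$ matters only in stages $j_h$ and $j_h+1$. For $h\le i$, these stages do not halt, and (A.1) gives

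$$\ln r\le K_2(K_12^{i^2}+1)\le\omega i2^{i^2}/10\le V/10$$

for large $i$. Hence, $\Theta=0$. For $h=i+1$, we have $\ln r\ge2^{(i+1)^2}\ge iV$. Thus, $r\ge e^V+18$ and $\Theta\ge9$. Both $X^-$ and $X$ are therefore read correctly.

*The bank $X^-$.* Its type I variables are blocked because $u(X^-)-u(X)\le-4$. A type II variable with an incorrect $\sigma'$ is blocked by its test on $X$. With the correct $\sigma'$, it is blocked because the stage has not ended, so some coordinate of $X^+-M_jX+8$ is at most $-4$.

*The bank $X$.* Only variables with the correct case for $X^-$ can increase. They are blocked once $X_l\ge(M_{j-1}X^-)_l+4$. Hence, $X_l$ never exceeds $(M_{j-1}X^-)_l+E$.

*The bank $X^+$.* The same argument applies because $X$ is non-decreasing and is read correctly. If configuration $j$ halts, all the variables of $X^+$ are blocked.

*Progress.* Suppose that configuration $j$ does not halt. Since the stage has not ended, $(M_jX-X^+)_l\ge12$ for some $l$. If $u(X^+)\ge u(X^-)+4$, then a type I variable of $X^+$ is enabled.

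Otherwise, $u(X)-u(X^+)\ge4$. If some coordinate of $M_{j-1}X^--X$ is at least $4$, then a type I variable of $X$ is enabled. If there is no such coordinate, then $X-M_{j-1}X^-+8\ge4$, and a type II variable of $X^+$ is enabled. In every case, $W$ gains at least $1/2$.

As $W$ is bounded within a stage, every non-halting stage ends. At that step, $M_jX-12<X^+\le M_jX+E$ and $X^-\le X$. These are the initial conditions for stage $j+1$, which completes the induction.

Before the halting stage, $W[r]\ge W[0]+r/2$ and $R_0[r]\le2r$, so $R_*$ is enabled. This proves (a).

In the halting stage, $W$ gains at most $2E(d+2)$ in total, while $R_0$ gains at least $1/2$ per step. Let $r_*$ be the first step at which $R_*$ is not enabled. Then (b) holds with $Q=16+16E(d+2)$. □

## Appendix B. Proof of Lemma 3

### B.1. The game

Let $q$ be the number of variables, and put

$$\omega=\frac1{10^5q},\qquad N=\frac{48}{\omega},\qquad B=100+24Q.$$

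We choose a small rational $\zeta>0$, then a large integer $G\ge100N$, and finally $T_0$. Constants in $\mathcal O(\cdot)$ depend only on the rule system and $Q$.

Three links have the latencies

$$\tilde\ell_{e_o}(\phi)=\tfrac{8\omega}7\big(\zeta\phi-\tfrac12\big)_+^3,\qquad \tilde\ell_{e_c}(\phi)=\tfrac18\big(\zeta\phi-\zeta^{-1}+1\big)_+^3,\qquad \tilde\ell_{e_g}(\phi)=\zeta(\phi-40\zeta^2)_+^3.$$

Each variable has ten further links, called *gates*:

- eight *reset gates*, of phases $0,\dots,7$ and weight $2$;
- a *read gate*, of phase $10$ and weight $5$;
- a *register gate*, of phase $11$ and weight $1$.

Let $e_*$ be the register gate of $R_*$. The commodities are listed below, where "constant $b$" means a new link of constant latency $b$.

| Commodity | Demand | Routes |
|---|---|---|
| Captive | $\zeta^{-2}$ | $e_c$ |
| Starter | $\zeta^{-1}$ | $\{e_o,e_c\}$; constant $3$ |
| Clock $s$, for $s=0,\dots,11$ | $1$ | *on:* a private link of latency $((47\phi-41)/6)_+^3$, all gates of phase $s$, and $(15+2s)/\omega$ copies of $e_o$; *off:* constant $2$; *exit:* $3N$ copies of $e_*$ and $3B/\omega$ copies of $e_o$ |
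| Switch | $1/(4N)$ | *live:* constant $1$ and all gates except $e_*$; *dead:* $N$ copies of $e_*$ and $B/\omega$ copies of $e_o$ |
| Bit, one per variable | $G$ | *rest:* its reset gates and read gate; *work:* constant $\omega$ and its register gate |
| Sensor, one per variable | $\zeta^2$ | *fire*, and one *guard route* per guard |
| Hourglass | $1$ | $e_g$; constant $0$ |

A sensor's fire route contains the links of its bit's rest route. Each of its guard routes contains the links of its bit's work route. We then add copies of register gates and of $e_o$ to these routes. For each guard, the number added to the guard route minus the number added to the fire route is the coefficient of the corresponding variable or, for $e_o$, the constant term.

The timer's sensor has one guard route. For this sensor, we instead add $40$ copies of $e_g$ to the guard route and $10$ copies of $e_o$ to the fire route.

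The *triggers* of a gate are the on route, the bit route, and (except for $e_*$) the live route that contain it. A read gate has its sensor's fire route as an additional trigger. Let $\Phi\ge1$ be the total demand of the triggers' commodities. A gate of weight $w$ has latency

$$\frac{w\omega}{3\Phi\delta^2}(\phi-\Phi+\delta)_+^3,$$

where $\delta=\zeta^3$ for read gates and $\delta=\zeta$ for the other gates. We call a gate, or the link $e_o$, *free* when its latency and its marginal-cost tax both vanish.

The link $e_c$ always has latency in $[1/8,1]$ and marginal-cost tax at least $3/(8\zeta)>3$. Hence,

$$C^*=3\zeta^{-1}+\zeta^{-2}/8.$$

This value is attained by using the starter's constant link, the exit, dead, rest, and fire routes, and the hourglass's constant link. It does not depend on $G$, so we may require $\omega G\ge2\Lambda C^*$.

### B.2. Scores and gates

Let day $n$ last $\eta[n]/T$ units of time. The *score* $S_p(t)$ of a route or link is the integral of its latency plus tax up to time $t$. The flow on a day is proportional, within each commodity, to $e^{-TS_p}$ evaluated at the start of that day.

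For an integer $m$, "time $m$" means the end of window $m$, which lies within $1/T$ of $m$. Days last at most $1/T$, and all costs are bounded independently of $T$. For large $T$, these displacements therefore affect scores by at most $\zeta^3$ over any bounded number of windows. We absorb them in the error terms.

A route is *held* if every other route of its commodity has a score at least $\zeta$ higher. It is *vacant* if some other route has a score at least $\zeta$ lower. A vacant route carries at most a fraction $e^{-\zeta T/2}$ of its demand.

A read gate carries only its triggers. Any other gate carries, in addition, sensor traffic of size $\mathcal O(\zeta^2)$, and $e_*$ also carries the dead and exit routes. For large $T$, we obtain the following facts.

- **(G1)** A gate with a vacant trigger is free.
- **(G2)** If all its triggers are held, a gate's marginal-cost tax is $w\omega(1+\mathcal O(\zeta))$.
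- **(G3)** A gate's latency is $\mathcal O(\zeta)$, and its marginal-cost tax is at most $w\omega(1+\mathcal O(\zeta))$.

For $e_*$, these facts require the dead and exit routes to be vacant. We also have the following, since $G\ge100N$ and the dead route puts a load of at most $1/4$ on $e_*$.

- **(G4)** A register gate is free if its work route carries at most $G/2$. The gate $e_*$ is also free if the exit routes and the on route of clock $11$ are vacant.

The weights sum to $22q$. Thus, whenever (G3) holds, the gates add at most $10^{-3}$ to the cost of an on route or the live route.

Let $t_1\le\infty$ be the first time $t\ge1$ with $S_{\rm dead}(t)\le S_{\rm live}(t)+1$. We have $S_{\rm exit}=3S_{\rm dead}$, $S_{\rm live}(t)\ge t$, and $S_{\rm off}(t)=2t$. Hence, on $[1,t_1]$, the live route is held and the dead and exit routes are vacant. Sections B.3–B.5 concern times up to $t_1$.

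### B.3. The start and the clocks

In window 1, the starter's route $\{e_o,e_c\}$ costs at most $2$. It is held from time $\mathcal O(\zeta)$ to time $1$, and its lead is at most $3$. Afterwards, the tax on $e_c$ makes it vacant forever from time $1+\mathcal O(\zeta)$.

All other traffic on $e_o$ is $\mathcal O(1)$. Therefore, $S_{e_o}(t)/\omega=t/7+\mathcal O(\zeta)$ on $[0,1]$, and the tax on $e_o$ in window 2 is $6\omega/7+\mathcal O(\zeta)$. From time $2$ onward, $S_{e_o}/\omega$ is a constant equal to $1+\mathcal O(\zeta)$.

For each bit, put $z=(S_{\rm work}-S_{\rm rest})/\omega$. In window 1, there are no taxes, so $z$ increases from zero. By (G4), all register gates are free in that window.

For clock $s$, put $y=S_{\rm on}-S_{\rm off}$. The copies of $e_o$ give $y(t)\ge t/7-\mathcal O(\zeta)$ on $[0,1]$, and they contribute $15+2s+\mathcal O(\zeta)$ to $y$ by time $2$. Hence, the on route is vacant on $[1,7+s]$, and $|y(7+s)-1|\le0.1$.

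Suppose that $y(m-1)=v\in[1/2,3/2]$ and that the on route is vacant at time $m-1$. We follow the calculation of Section 4.1, with errors of $10^{-3}$ per window from the gates and $\mathcal O(\zeta)$ from the crossings of $y=0$.

- In window $m$, the value $y$ falls at rate $2$ to zero and then at rate $1$. Thus, $y(m)$ is within $0.01$ of $v/2-1$, and the on route is held at time $m$.
- In window $m+1$, the private link has tax $23.5$. Its latency is paid for a time of at most $0.04$.
- In the next ten windows, $y$ falls at rate $2$.

Consequently, $y(m+11)$ is within $0.1$ of $(v+1)/2$, and so lies in $[1/2,3/2]$. The on route is vacant on $[m+1/2,m+11]$.

Call the interval from $m=8+12r$ to $m+12$ *cycle $r$*. By induction, clock $s$ holds its on route at time $m+s$. After time $1$, this route is vacant outside the intervals $(m+s-1,m+s+1/2)$. In particular, a gate of phase $s$ can be taxed only in the windows that follow the times $m+s$.

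### B.4. Bits and sensors

Define $R[r]$ to be the vector of scores of the register gates at the start of cycle $r$, divided by $\omega$. Then $R[0]=0$. By (G1), these scores do not change during $[m,m+10]$.

We show by induction that $|z(m)|\le9$ for every bit. This holds initially, since $z(8)=8+\mathcal O(\zeta)$. In the following description, values of $z$ are given up to $\mathcal O(\zeta)$.

The constant link raises $z$ by $1$ per window. Each reset gate lowers $z$ by $2$ if $z$ is positive at its phase, and has no effect if $z$ is negative. If $z$ is near zero, it lowers $z$ by an amount in $[0,2]$. After eight resets and two idle windows, we therefore have

$$z(m+8)\in[-1,1],\qquad z(m+10)=z(m+8)+2\in[1,3]. \tag{B.1}$$

In particular, the rest route is held at time $m+10$. For a guard $g$, the construction of the sensor gives, at that time,

$$\frac{S_{\text{guard route}}-S_{\rm fire}}\omega=g(R[r])+z(m+10)+\mathcal O(\zeta). \tag{B.2}$$

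The error in (B.2) does not accumulate over time. It comes only from the fixed score of $e_o$.

If the variable is enabled, the fire route is held. By (G2), the read gate then lowers $z$ by $5$, so $z(m+11)\le-1$. The work route is thus held at time $m+11$, and the variable gains $1+\mathcal O(\zeta)$.

If the variable is blocked, the fire route is vacant. Then $z\ge1$ throughout $[m+10,m+12]$. By (G1), the register gate is free for the whole cycle, and the variable gains exactly zero.

In all cases, (G3) bounds the gain by $2$ and gives $z(m+12)\in[-3,7]$. This closes the induction and verifies the first two requirements of a run.

### B.5. The timer

Put $V=\omega T$ and $\gamma=S_{e_g}/\omega$. For the timer, (B.2) holds with $40\gamma-10$ in place of $g(R[r])$.

Let $\psi$ be the hourglass flow on $e_g$. It equals $1/(1+e^{V\gamma})$, with $\gamma$ evaluated at the start of the day. The load of $e_g$ exceeds $40\zeta^2$ by at most $\psi$. Hence, $\gamma$ grows at rate $\mathcal O(\zeta)$. From two windows after $\gamma$ reaches $0.1$, it grows at rate $\mathcal O(\zeta e^{-V/10})$.

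It follows that $\gamma\le0.15$ in all cycles $r\le e^{V/10}$. In those cycles, $40\gamma-10\le-4$, so $\Theta$ stays zero.

Now, consider a cycle in which the timer's fire route is not held at time $m+10$. By (B.1) and (B.2), $\gamma(m+10)<1/4$. At time $m+8$, the score difference in (B.2) is at most $-3/2$. The fire route then carries at most $\zeta^2e^{-V}$, while $\psi\ge e^{-V/4}/3$. For large $T$, the load of $e_g$ therefore exceeds $40\zeta^2$ by at least $e^{-V/4}/4$. The resulting tax is at least

$$3\zeta\big(e^{-V/4}/4\big)^3\ge2\omega e^{-V}.$$

Thus, $\gamma$ gains at least $e^{-V}$ between times $m+8$ and $m+10$. Since $\gamma(m+10)<1/4$, there are at most $e^V$ such cycles. In every other cycle, $\Theta$ gains at least $1/2$.

We have shown that the vectors $R[r]$ with $8+12r\le t_1$ form a run with delay $V$, or an initial segment of one. In the latter case, fix an extension to a run.

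### B.6. The switch

On $[1,2]$, we have $S_{\rm dead}\ge14$ and $S_{\rm live}\le2t$, so $t_1>2$. Each completed cycle in which $R_*$ is enabled adds at least $N\omega/2=24$ to $S_{\rm dead}$. Suppose that $R_*$ is enabled at all steps $r<r_*$, where $r_*=\infty$ is allowed. Then, for $2\le t\le t_1$,

$$S_{\rm dead}(t)\ge B-1+24\min\Big\{\frac{t-20}{12},\,r_*\Big\},\qquad S_{\rm live}(t)\le2t. \tag{B.3}$$

*Proof of (a).* Here $r_*=\infty$, so (B.3) gives $t_1=\infty$. In every cycle, the bit of $R_*$ has $z(m+11)\le-1+\mathcal O(\zeta)$, and $z$ rises at rate at most $2+\mathcal O(\zeta)$. Its work route is therefore held for the first $0.4$ units of time in window $20+12r$. During that time, its constant link alone contributes at least $\omega G/2\ge\Lambda C^*$ to the social cost.

*Proof of (b).* If $t_1$ were infinite, then $S_{\rm dead}$ would be bounded while $S_{\rm live}$ diverged, which contradicts the definition of $t_1$. Thus, $t_1$ is finite, and (B.3) gives

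$$t_1\ge12(r_*+Q)+49.$$

In particular, $R_*$ is blocked in the cycle containing $t_1$ and in the preceding one.

We claim that $e_*$ is free at all times after $t_1$. Suppose otherwise, and consider the period before the first day on which it is not free. During this period, $S_{\rm dead}$ and $S_{\rm exit}$ are constant. The live route is therefore vacant from time $t_1+2$. The exit routes remain vacant until time $t_1+49$, because $S_{\rm exit}\ge3t_1+3$. Until then, the clocks behave as in Section B.3.

The read gate of $R_*$ is not taxed again. Indeed, if a reading time $m+10$ lies in $[t_1,t_1+2]$, then all the resets of that cycle were sampled before $t_1$. Equations (B.1) and (B.2) still apply, so the fire route is vacant. At later reading times, the live route is vacant.

A reset can lower $z$ only if $z\ge-\mathcal O(\zeta)$ at its phase, and then by at most $2+\mathcal O(\zeta)$. The lower bounds in (B.1) therefore persist for the bit of $R_*$. Its work route is thus vacant whenever the on route of clock $11$ is not. By (G4), $e_*$ stays free up to time $t_1+49$.

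From time $t_1+3$, no gate on this bit's rest route has any cost, so $z$ rises at rate at least $1$. Since $z\ge-4$, we have $z\ge1$ from time $t_1+8$ onward. By (G4), $e_*$ is then free regardless of the exit flows. This contradiction proves the claim.

The live route now stays vacant forever, so all gates are eventually free. Every commodity other than the starter and the captive has a route of bounded score: its exit, dead, rest, fire, or zero-latency route. Scores are non-decreasing, so the flows of these commodities converge. The starter's flow converges to its constant link.

For the former commodities, a route with positive limiting flow has bounded score. Since $\sum_n\eta[n]=\infty$, its limiting latency must be zero. The limiting social cost is therefore $3\zeta^{-1}+\zeta^{-2}/8=C^*$. □
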